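\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\buy}{\mathsf{Buy}}
\newcommand{\sell}{\mathsf{Sell}}
\newcommand{\del}{\mathsf{Del}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Volume}{\mathsf{Volume}}
\newcommand{\slice}{\mathsf{slice}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Drain}{\mathsf{Drain}}
\newcommand{\Hide}{\mathsf{Hide}}
\newcommand{\Show}{\mathsf{Show}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\deleted}{\mathsf{deleted}}
\newcommand{\filled}{\mathsf{filled}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{hypothesis}{Hypothesis}

\title{Amending the Order Book of an Exchange:\\ Replay Is Nearly Optimal under SETH}
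\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trades of a continuous double auction are determined by its order book, and the verified checker of Garg and Sarswat recomputes them by replaying the book. We ask whether replay can be avoided after a past instruction is inserted or removed. Assuming the Strong Exponential Time Hypothesis (SETH), we show that no data structure with polynomial preprocessing supports such amendments, together with the query whether the last order trades, in amortized time $O(n^{1-\eps})$ on books of $n$ instructions. The hard books consist of plain limit orders with polynomially bounded quantities. They use a constant number of prices, which depends on $\eps$ and on the preprocessing exponent; six prices suffice if preprocessing is near-linear. The proof shows that a fixed list of limit orders can evaluate any shallow Boolean formula on data held in the resident quantities. For deterministic maintenance of the traded volume, we also prove an unconditional worst-case bound of $\Omega((\log n/\log\log n)^2)$ with two prices. In contrast, when the claimed trades are supplied, their correctness can be maintained in $O(\log^2 n)$ time per edit of the logs.
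\end{abstract}

\section{Introduction}

An exchange records the instructions it receives in an order book and the transactions it generates in a trade book. Garg and Sarswat~\cite{GS22} proved that, for continuous double auctions, three simple properties make the trade book a function of the order book. This gives regulators a method of audit: replay the order book through a verified matching program and compare the results. A replay of $n$ instructions takes $O(n\log n)$ time~\cite{GS24}.

An investigation may need many replays. The mismatch that Garg and Sarswat found in real data came from a single instruction that stood at the wrong place in the order book. After such a finding, one wants to know what would have happened with the instruction moved or removed, and there may be many candidate corrections. The same kind of question arises when a regulator asks how the day would have gone without a suspected trader, or when a trader tests a few hypothetical orders against historical data. In each case the new order book is almost identical to one that has already been processed, and it seems wasteful to start again.

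There is reason to hope for a shortcut. A matching engine is little more than two priority queues, and the history of a priority queue can be amended in $O(\log n)$ time, although one amendment may change the results of $\Omega(n)$ later extractions~\cite{DIL07}.

We show that, under a standard complexity assumption, continuous double auctions have no such shortcut. Learning one bit about the outcome of an amended book can cost almost as much as replaying all of it.

\subsection{Overview of the construction}

We regard the total quantity of resident asks at each price as a register. A few buy and sell orders can move to a neighboring register the part of a register that lies between two fixed thresholds. We want to use such moves to test many formulas on an input $x=(x_1,\dots,x_k)$, which is written into the registers by a constant number of orders at the start of the day.

There are two obstacles. Quantity is moved and never copied, so reading the input uses it up. Moreover, quantity moves only between neighboring prices, so information about $x_1$ has to travel through the registers of $x_2,\dots,x_k$, where it mixes with their contents.

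We handle the first obstacle by storing the digits $x_i$ with a large scale factor, a small part of which is spent on each reading. For the second, we show that a small amount can be passed through a register without disturbing the digit stored there, if it carries along a large multiple of that digit. The desired bit thus arrives at a counter together with an unwanted term $\sum_i W_ix_i$. On the other side of the counter we keep a mirrored and complemented copy of $x$, which delivers a constant minus the same term. The two contributions cancel, and the counter can read any digit as often as we need.

\subsection{Results}

Our conditional results rest on Hypothesis~\ref{hyp}, a statement about formula satisfiability that follows from SETH. All our lower bounds use quantities that are polynomial in $n$.

\begin{itemize}
\item Simulation of formulas. Theorem~\ref{thm:sim} compiles a disjunction of $N$ shallow formulas on $k$ digits into a list of limit orders with $2k+2$ prices. The length of the list is linear in $N$.

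\item Optimality of replay. Under Hypothesis~\ref{hyp}, Theorem~\ref{thm:main} shows that with $2k+2$ prices, preprocessing time $n^{1+a}$ and sublinear operation time $n^{1-b}$ require $a\ge(k-1)b$. Hence polynomial preprocessing cannot give operation time $n^{1-\eps}$ in general, and near-linear preprocessing cannot give it even for six prices.

\item Removing one trader at a time. Under the same hypothesis, Theorem~\ref{thm:traders} rules out time $O(n^{2-1/k-\eps})$ for computing, for every trader, the volume that would have been traded in that trader's absence. This holds with $2k+2$ prices and at most $2k$ orders per trader.

\item An unconditional bound. Theorem~\ref{thm:cell} shows that deterministic maintenance of the traded volume needs $\Omega((\log n/\log\log n)^2)$ cell probes per operation in the worst case, already with two prices.

\item Incremental checking. Theorem~\ref{thm:checker} shows that the hardness lies in finding the trades. If they are supplied, their correctness can be maintained in $O(\log^2n)$ time per edit of the logs.
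\end{itemize}

The lower bounds use no delete instructions and never depend on which order at a given price trades first. They therefore also hold if time priority is replaced by another rule for sharing a trade among orders of equal price. Our proofs have not been machine-checked.

\subsection{Related work}

The model and its uniqueness theorems are from~\cite{GS22}. In later work, Garg and Sarswat~\cite{GS24} give a verified $O(n\log n)$ implementation and a matching lower bound by reduction from comparison sorting. That bound amounts to $\Omega(\log n)$ per instruction, and we know of no stronger earlier bound for maintaining an order book under amendments. Counterfactual studies can avoid the problem by assuming that a hypothetical order leaves the other trades unchanged; see, for example,~\cite{DZB26}. Weinberger~\cite{W26} simulates counter machines with conditional orders routed across several securities. Our simulation uses one product and a list of unconditional orders that is fixed in advance.

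Several of our tools have precedents. Computation without copying is studied through comparator circuits~\cite{MS92}. Abboud and Dahlgaard~\cite{AD16} use a mirrored grid to cancel a large unwanted term in dynamic planar shortest paths. Evaluating a formula by computing and then undoing its subformulas follows Ben-Or and Cleve~\cite{BC92}. Splitting the variables of a formula between the stored data and the updates is standard~\cite{W05,AV14}, and versions of SETH for general formulas were advocated in~\cite{AHVW16}.

{\bf Comparison with retroactive data structures.}
In the terminology of Demaine, Iacono, and Langerman~\cite{DIL07}, we study a partially retroactive matching engine. Besides their priority queue, they give a structure based on polynomial evaluation for which replay is optimal in algebraic models. Building on Chen et al.~\cite{CDG18}, Chung, Demaine, Hendrickson, and Lynch~\cite{CDHL22} prove conditional, nearly linear lower bounds on the overhead of partial retroactivity on the word RAM. Henzinger and Wu~\cite{HW19} treat fully retroactive graph problems.

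The closest of these to our work is~\cite{CDHL22}. Its data types are designed for the reduction: in the one based on satisfiability, an update evaluates a stored circuit on a stored string. The outer loop of our reduction is similar. Here, however, the operations are fixed by the rules of the exchange, and the main task is to make them evaluate a formula repeatedly on an input that is entered only once.

\subsection{Organization of the rest of the paper}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:move}--\ref{sec:formula} build the simulation. Sections~\ref{sec:main} and~\ref{sec:cell} contain the conditional and unconditional lower bounds. Section~\ref{sec:checker} gives the incremental checker, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Orders and matching}

We use the model of~\cite{GS22}. An {\bf order} is a bid or an ask and has an id, a timestamp, a positive quantity, and a price, all natural numbers. A bid and an ask are {\bf tradable} if the price of the bid is at least that of the ask. Higher bids and lower asks are more {\bf competitive}, and ties go to the earlier order. An {\bf instruction} places a bid ($\buy$), places an ask ($\sell$), or deletes the resident order with a given id if there is one ($\del$). An {\bf order book} is a list of instructions with increasing timestamps. We assume that the orders it places have distinct ids.

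A {\bf transaction} consists of a bid id, an ask id, and a positive quantity. The {\bf canonical form} of a set of transactions records the total quantity for each bid-ask pair. To process an instruction, an exchange first adds the new order to the resident orders or removes the deleted one. It then generates transactions subject to three properties.
\begin{itemize}
\item \texttt{Positive bid-ask spread}: no tradable pair remains resident.
\item \texttt{Price-time priority}: if an order trades, every more competitive order on its side is exhausted.
\item \texttt{Conservation}: transactions join tradable orders that are present, no order trades more than its quantity, and exactly the untraded parts remain resident.
\end{itemize}

The {\bf natural algorithm} matches an incoming order with the most competitive order on the other side for as long as the two are tradable and the incoming order is not exhausted.

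\begin{fact}[{\cite[Theorems 1 and 3]{GS22}}]\label{fact:unique}
Suppose that the resident orders contain no tradable pair and that all ids and timestamps, including those of an incoming order, are distinct. Then the outcome of the natural algorithm on an instruction has the three properties. Every outcome with these properties has the same resident orders and the same canonical form.
\end{fact}

Uniqueness is stated in~\cite{GS22} for processes. The form above follows by changing the natural algorithm on a single input.

We write $\buy(p,q)$ and $\sell(p,q)$ for instructions with price $p$ and quantity $q$; an instruction with $q=0$ is understood to be omitted. Without $\del$ instructions, it suffices to follow the total resident quantity at each price. The instruction $\buy(p,q)$ removes up to $q$ units of asks of price at most $p$, lowest price first, and leaves the remainder as a bid at $p$. The instruction $\sell(p,q)$ acts symmetrically. The {\bf net quantity} at a price is its resident ask quantity minus its resident bid quantity. At least one of these two is zero.

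\subsection{The amendment problem}

In the {\bf amendment problem} we are given a bound $n$ and an initial order book. An {\bf amendment} inserts an instruction at an unused timestamp or removes an instruction. Unlike $\del$, a removal makes it as if the instruction had never been sent. The book always has at most $n$ instructions, and all numbers have $O(\log n)$ bits. We consider two queries about the run of the natural algorithm on the current book.
\begin{itemize}
\item $\Last$: does the last instruction generate a transaction?
\item $\Volume$: what is the total quantity of all transactions?
\end{itemize}
Comparing the volumes with and without the last instruction answers $\Last$, so lower bounds for $\Last$ also apply to $\Volume$.

We work on a word RAM with $\Theta(\log n)$-bit words. A data structure has {\bf preprocessing time} $P$ and {\bf operation time} $T$ if it handles the initial book and any $\ell$ amendments and queries in total time $O(P+\ell T)$. It may be randomized, with each answer correct with probability at least $2/3$. Replay gives $P=T=n\log n$.

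\subsection{The hypothesis}

A {\bf formula} is a tree of two-input AND and OR gates whose leaves are literals.

\begin{hypothesis}\label{hyp}
There is no $\delta>0$ for which a bounded-error randomized algorithm decides the satisfiability of formulas with $\nu$ variables and depth at most $\delta\nu$ in time $O(2^{(1-\delta)\nu})$.
\end{hypothesis}

SETH~\cite{IP01}, which we take in its randomized form, says that no single $\delta>0$ allows $q$-SAT to be solved in time $O(2^{(1-\delta)\nu})$ for every $q$. A $q$-CNF has $O(\nu^q)$ distinct clauses and so can be written with depth $O(q\log\nu)$. Thus SETH implies Hypothesis~\ref{hyp}.

\section{Moving quantity between prices}\label{sec:move}

Let the prices be $1,\dots,K$. The market is in {\bf state} $y=(y_1,\dots,y_K)$ if it has no resident bids and the resident asks at each price $p$ have total quantity $y_p$. We call $y_p$ the content of {\bf register} $p$. Write $z^+=\max(z,0)$ and
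\[
\slice(z;\theta,w)=\min\bigl(w,(z-\theta)^+\bigr).
\]
This is the part of $z$ that lies between the levels $\theta$ and $\theta+w$.

\begin{lemma}\label{lem:move}
Let $\theta,w,C$ be natural numbers with $\theta+w\le C$. Each of the following operations is performed, on every state $y$ with $\sum_p y_p\le C$, by a list of $O(K)$ $\buy$ and $\sell$ instructions. The list does not depend on $y$, and its quantities are at most $C$.
\begin{itemize}
\item $\Move(p\to p';\theta,w)$, for $|p-p'|=1$: transfer $\slice(y_p;\theta,w)$ from register $p$ to register $p'$.
\item $\Drain(p;w)$: decrease register $p$ by $w$, provided that $y_p\ge w$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
\Hide(p)=\buy(1,C),\dots,\buy(p-1,C),\qquad
\Show(p)=\sell(p-1,C),\dots,\sell(1,C).
\]
At each price $i<p$, $\Hide(p)$ replaces the asks by bids of total quantity $C-y_i$. Conversely, suppose that each price $i<p$ holds bids of total quantity $C-y_i'\in[0,C]$ and no asks, and that there are no bids at higher prices. Then $\Show(p)$ replaces these bids by asks of total quantity $y_i'$.

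Each of our lists begins with $\Hide(p)$ and ends with $\Show(p)$, so we describe only the middle part. For $\Drain$ it is $\buy(p,w)$. For $\Move$, put $\mu=\slice(y_p;\theta,w)$.

\noindent{\bf Case: $p'=p+1$.} Use
\[
\buy(p,\theta),\quad \buy(p+1,w),\quad \sell(p+1,w),\quad \sell(p,\theta).
\]
The first instruction leaves net quantity $y_p-\theta$ at $p$. The second therefore buys exactly $\mu$ units at $p$. Its other $w-\mu$ units trade or rest at $p+1$, where the net quantity becomes $y_{p+1}-w+\mu$. The third affects only price $p+1$ and raises its net quantity to $y_{p+1}+\mu\ge0$. No bid above $p$ is now left, so the fourth affects only price $p$. It raises the net quantity there from $y_p-\theta-\mu$ to $y_p-\mu\ge0$.

\noindent{\bf Case: $p'=p-1$.} Use
\[
\buy(p,\theta+w),\quad \sell(p-1,w),\quad \sell(p,\theta).
\]
The first instruction leaves net quantity $y_p-\theta-w$ at $p$. The second sells
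\[
\min\bigl(w,(\theta+w-y_p)^+\bigr)=w-\mu
\]
units to the bids at $p$ and its other $\mu$ units to the bids at $p-1$. The latter suffice because $C-y_{p-1}\ge y_p\ge\mu$. The third raises the net quantity at $p$ from $y_p-\theta-\mu$ to $y_p-\mu\ge0$. The bids at $p-1$ now total $C-(y_{p-1}+\mu)$, so $\Show(p)$ produces the required state.
\end{proof}

\section{Reading the input repeatedly}\label{sec:read}

Fix integers $k\ge1$ and $m\ge2$. A {\bf digit} is an element of $\{0,\dots,m-1\}$, and its complement is $\bar z=m-1-z$. We use $K=2k+2$ prices. Given a scale factor $S$, we encode a vector $x=(x_1,\dots,x_k)$ of digits by the state
\[
y(x)=\bigl(0,\ Sx_1,\dots,Sx_k,\ 0,\ S\bar x_k,\dots,S\bar x_1\bigr).
\]
Register $1$ is the {\bf dump} and register $k+2$ is the {\bf counter}. The $k$ registers between them are the {\bf lower} registers, and the $k$ above the counter are the {\bf upper} registers.

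The representation of the digits will change over time. A {\bf scale} is a nondecreasing function $h$ from digits to natural numbers with $h(0)=0$, and its {\bf gaps} are the differences $h(v+1)-h(v)$. A register {\bf stores} the digit $z$ with scale $h$ if its content is $h(z)$. Our scales never depend on $x$. The next lemma passes an unknown surplus $e$ through a register that stores an unknown digit.

\begin{lemma}[Relay]\label{lem:relay}
Let $h$ be a scale, and let $w_0,\dots,w_{m-1}$ be natural numbers, called widths, with $w_v\le h(v+1)-h(v)$ for $v<m-1$. Suppose that register $p$ holds $h(z)+e$, where $0\le e\le\min_v w_v$. Apply $\Move(p\to p';h(v),w_v)$ for $v=m-1,\dots,0$, in this order. Then register $p'$ gains $e+\sum_{v<z}w_v$, and register $p$ stores $z$ with the scale
\[
h'(u)=h(u)-\sum_{v<u}w_v .
\]
\end{lemma}

\begin{proof}
For $v>z$, the content of register $p$ is at most $h(z)+w_z\le h(v)$, so nothing moves. For $v=z$, exactly $e$ moves and $h(z)$ remains. For $v<z$, the content before the step is, by induction, at least $h(v+1)\ge h(v)+w_v$. So exactly $w_v$ moves, and at least $h(v)$ remains.
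\end{proof}

Fix an integer $R\ge1$. A {\bf counter program} acts on a natural number $c$, initially $0$, by a list of operations of two kinds.
\begin{itemize}
\item $\Read(j,\varphi,\lambda)$ replaces $c$ by $c+\lambda\varphi(x_j)$. Here $\varphi$ is any function from digits to $\{0,1\}$, and $1\le\lambda\le R$.
\item $\Cut(\theta,w)$ replaces $c$ by $c-\slice(c;\theta,w)$. Here $\theta+w\le R$.
\end{itemize}

\begin{lemma}\label{lem:counter}
Consider a counter program with at most $t$ operations, where $t\ge1$. Put
\[
W_i=2R(2m)^{i-1},\qquad S=2tW_k,\qquad C=kmS .
\]
There is a list of $O(k^2mt)$ $\buy$ and $\sell$ instructions, independent of $x$ and with quantities at most $C$, that takes each $y(x)$ to a state of total quantity at most $C$ whose counter holds the result of the program on $x$.
\end{lemma}

\begin{proof}
We use only $\Move$ and $\Drain$, so the total quantity never exceeds its initial value $k(m-1)S\le C$. We maintain the following invariant. After $s$ operations, the counter holds the current value of $c$, and every lower or upper register stores its original digit with a scale whose gaps lie in $[2(t-s)W_k,\,S]$.

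Each operation will apply Lemma~\ref{lem:relay} at most once to each of these registers, with widths at most $2W_k$. So the gaps are always large enough for that lemma, and the bounds on them are preserved. Also $h(v)+w_v\le mS\le C$, so Lemma~\ref{lem:move} implements the moves.

A {\bf sweep} applies Lemma~\ref{lem:relay} in turn to the lower registers, or to the upper registers, in one direction. Each register passes its output to the next, which treats it as its surplus. The $i$-th register visited uses widths in $[W_i-R,\,W_i+R]$, and the first has a surplus $e_1\le R$. We check that the surplus $e_i$ of the $i$-th register is at most $W_i-R$, as the lemma requires. This holds for $i=1$ because $W_1=2R$. If it holds for $i$, then
\[
e_{i+1}\le m(W_i+R)\le 2mW_i-R=W_{i+1}-R,
\]
where we used $(m+1)R\le mW_i$.

\noindent{\bf Case: $\Cut(\theta,w)$.} Apply $\Move(k+2\to k+1;\theta,w)$. This gives the counter its new value and leaves a surplus of at most $R$ in register $k+1$. Sweep the lower registers downward into the dump, with all widths equal to $W_i$ at the $i$-th register visited.

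\noindent{\bf Case: $\Read(j,\varphi,\lambda)$.} Sweep the lower registers upward into the counter, starting with surplus $0$. The register of $x_i$ uses widths $W_i$, except that the register of $x_j$ uses
\[
w_v=W_j+\lambda\bigl(\varphi(v+1)-\varphi(v)\bigr)\qquad\text{for }v<m-1 .
\]
By telescoping, the counter gains
\[
\sum_{i=1}^k W_ix_i+\lambda\varphi(x_j)-\lambda\varphi(0).
\]
Next sweep the upper registers downward into the counter, starting with surplus $0$. The register of $\bar x_i$ is the $i$-th one visited and uses widths $W_i$. The counter gains $\sum_i W_i(m-1-x_i)$. The two gains add up to $\lambda\varphi(x_j)+E$, where
\[
E=(m-1)\sum_{i=1}^kW_i-\lambda\varphi(0)
\]
lies in $[0,C]$ and does not depend on $x$. Finish with $\Drain(k+2;E)$.

Each operation uses at most $2km+1$ moves and drains, and each of these takes $O(k)$ instructions.
\end{proof}

For example, let $k=m=2$ and $R=1$, so that $W_1=2$ and $W_2=8$. To read $1-x_1$, the lower registers deliver $x_1+8x_2$ and the upper registers deliver $2(1-x_1)+8(1-x_2)$. The sum is $10-x_1$, and we drain $9$.

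\section{Simulation of formulas}\label{sec:formula}

A {\bf digit formula} is a tree of two-input AND and OR gates whose leaves have the form $\varphi(x_j)$, with $\varphi$ given by its table of $m$ bits. By De Morgan's laws, its negation is a digit formula of the same depth.

\begin{theorem}[Simulation]\label{thm:sim}
Fix $k\ge1$. Given $m\ge2$ and digit formulas $F_1,\dots,F_N$ of depth at most $d$, one can construct with $O(4^dNm)$ arithmetic operations a scale factor $S$ and a list $\mathcal J$ of $O(4^dNm)$ $\buy$ and $\sell$ instructions such that the following hold.
\begin{enumerate}
\item The prices lie in $\{1,\dots,2k+2\}$. All quantities, and the number $mS$, are $O(20^dNm^k)$.
\item For every $x$, when $\mathcal J$ is run from $y(x)$, its last instruction generates a transaction if and only if $F_i(x)=1$ for some $i$.
\end{enumerate}
\end{theorem}

We have only one counter. To evaluate a gate, we add its inputs with a weight large enough to dominate the current value, apply a threshold, and then remove the inputs again.

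\begin{lemma}\label{lem:add}
Let $F$ be a digit formula of depth at most $d$, and let $1\le\lambda\le\rho$ be integers with $5^d\rho\le R$. There is a list $\Add(F,\lambda,\rho)$ of at most $2\cdot4^d-1$ counter operations that takes every $c\in[0,\rho]$ to $c+\lambda F(x)$.
\end{lemma}

\begin{proof}
We use induction on $d$. A leaf needs one $\Read$. Otherwise $d\ge1$, and $F$ is $G\wedge H$ or $G\vee H$. Put $\kappa=1$ in the first case and $\kappa=2$ in the second. Let $g$ be the number of false values among $G(x)$ and $H(x)$, so that $F(x)=0$ exactly when $g\ge\kappa$. With $\Lambda=2\rho$, perform the following steps.
\begin{enumerate}
\item $\Add(\neg G,\Lambda,5\rho)$ and $\Add(\neg H,\Lambda,5\rho)$. The value becomes $c+\Lambda g$.
\item $\Cut(\kappa\Lambda-\lambda,\lambda)$. If $g\ge\kappa$, the value is at least $\kappa\Lambda$, and $\lambda$ is removed. Otherwise it is at most $\rho+(\kappa-1)\Lambda\le\kappa\Lambda-\lambda$, and nothing is removed. The value becomes $c+\Lambda g-\lambda+\lambda F(x)$.
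\item $\Add(G,\Lambda,5\rho)$ and $\Add(H,\Lambda,5\rho)$. The value becomes $c+2\Lambda-\lambda+\lambda F(x)$.
\item $\Cut(0,2\Lambda-\lambda)$. The value becomes $c+\lambda F(x)$.
\end{enumerate}
Before each recursive call the value lies in $[0,\rho+2\Lambda]=[0,5\rho]$. Since $\Lambda\le5\rho$ and $5^{d-1}\cdot5\rho\le R$, the induction hypothesis applies. Both cuts are allowed because $2\Lambda\le R$. The number of operations is at most $4(2\cdot4^{d-1}-1)+2\le2\cdot4^d-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $R=2\cdot5^d$. For $i=1,\dots,N$, perform $\Add(F_i,1,1)$ and then $\Cut(1,1)$. This cut fixes $0$ and $1$ and takes $2$ to $1$. So the value after round $i$ is $F_1(x)\vee\dots\vee F_i(x)$.

The program has at most $t=2\cdot4^dN$ operations. Lemma~\ref{lem:counter} turns it into $O(4^dNm)$ instructions, with
\[
C=kmS=4kmtR(2m)^{k-1}=O(20^dNm^k).
\]
Append $\Hide(k+2)$ and $\buy(k+2,1)$. The last instruction can trade only with the asks in the counter, so it trades exactly when the counter holds $1$. Keeping each scale as a table of $m$ numbers, we generate the list with $O(m)$ arithmetic operations per counter operation.
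\end{proof}

\section{Optimality of replay}\label{sec:main}

We now use amendments to change the input of the simulation.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}. Let $k\ge2$ be an integer, and let $0<b\le1$ and $0\le a<(k-1)b$. No data structure for the amendment problem with $\Last$ queries has preprocessing time $n^{1+a}$ and operation time $n^{1-b}$. This holds even for books without $\del$ instructions, with prices in $\{1,\dots,2k+2\}$ and quantities at most $n^k$, and even if all operations are announced in advance.
\end{theorem}

\begin{proof}
Suppose that such a data structure exists. Choose a rational $\gamma$ with $a/(k-1)<\gamma<b$, and put $\sigma=1+(k-1)\gamma$. Then $0<\gamma<1$, so $k\gamma<\sigma<k$. By the choice of $\gamma$, there is also an $\eta>0$ with
\begin{equation}\label{eq:eta}
\max(1+a,\ k\gamma+1-b)=(1-\eta)\sigma .
\end{equation}
Let $\delta>0$ be sufficiently small in terms of these constants. Let $\Phi$ be a formula with $\nu$ variables and depth $d\le\delta\nu$, where we may assume that $\nu$ is large. Set
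\[
L=\nu/\sigma,\qquad \beta=\lfloor\gamma L\rfloor,\qquad m=2^\beta,\qquad N=2^{\nu-k\beta}.
\]
Then $k\beta<\nu$, $Nm=O(2^L)$, and $Nm^k=2^\nu$.

Group the first $k\beta$ variables into $k$ digits of $\beta$ bits each. Substituting each of the $N$ assignments to the other variables gives digit formulas $F_1,\dots,F_N$ of depth at most $d$. The formula $\Phi$ is satisfiable if and only if $F_i(x)=1$ for some $i$ and $x$.

Construct $\mathcal J$ by Theorem~\ref{thm:sim}. Give its instructions the timestamps $2k+1,2k+2,\dots$, and use timestamps as ids. Choose $n=\Theta(2^{L+2\delta\nu})$ with $n\ge|\mathcal J|+2k$ and $n\ge2^L$. The quantities in $\mathcal J$ and in every $y(x)$ are $O(20^{\delta\nu}2^{\sigma L})$. Since $\sigma<k$ and $\delta$ is small, they are at most $2^{kL}\le n^k$.

Preprocess $\mathcal J$. For each of the $m^k$ vectors $x$, do the following.
\begin{enumerate}
\item Insert $\sell(p,y_p(x))$ for every lower and upper register $p$, at timestamps in $\{1,\dots,2k\}$.
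\item Ask $\Last$.
\item Remove the inserted instructions.
\end{enumerate}
The inserted instructions create the state $y(x)$. By Theorem~\ref{thm:sim}, some query has a positive answer if and only if $\Phi$ is satisfiable. Running $O(\nu)$ independent copies and taking majorities makes all answers correct simultaneously with probability at least $2/3$. No operation depends on an earlier answer.

Up to a factor polynomial in $\nu$, the total time is $n^{1+a}+m^kn^{1-b}$. By~\eqref{eq:eta} and $m^k\le2^{k\gamma L}$, this is
\[
O\bigl(2^{(1-\eta)\nu+2(1+a)\delta\nu}\bigr).
\]
For $\delta<\eta/(3+2a)$, the whole algorithm runs in time $O(2^{(1-\delta)\nu})$, contradicting Hypothesis~\ref{hyp}.
\end{proof}

\begin{corollary}
Assume Hypothesis~\ref{hyp}, and let $0<\eps<1$.
\begin{enumerate}
\item For every $c\ge1$, the amendment problem cannot be solved with preprocessing time $n^c$ and operation time $n^{1-\eps}$, even with $O(c/\eps)$ prices and quantities $n^{O(c/\eps)}$.
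\item It cannot be solved with preprocessing time $n^{1+o(1)}$ and operation time $n^{1-\eps}$, even with six prices and quantities at most $n^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $b=\eps$. For the first part take $a=c-1$ and $k=\lceil c/\eps\rceil+1$. For the second take $a=\eps/2$ and $k=2$.
\end{proof}

The simulation also gives a lower bound for a static problem. Suppose that each instruction is labeled with a trader, and that we want to know, for each trader, the volume of the book with that trader's instructions removed. One replay per trader takes $O(n^2\log n)$ time in total.

\begin{theorem}\label{thm:traders}
Assume Hypothesis~\ref{hyp}. For every integer $k\ge2$ and every $\eps>0$, these volumes cannot be computed in time $O(n^{2-1/k-\eps})$ for books of $n$ instructions. This holds even without $\del$ instructions, with $2k+2$ prices, quantities at most $n^3$, and at most $2k$ instructions per trader.
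\end{theorem}

\begin{proof}
We may assume that $\eps\le1/2$. Given $\Phi$ with $\nu$ variables and depth $d\le\delta\nu$, define $m$, $N$, and $\mathcal J$ as in the proof of Theorem~\ref{thm:main}, but with $\beta=\lfloor\nu/(2k-1)\rfloor$. Both $Nm$ and $m^k$ are now $\Theta(2^{k\nu/(2k-1)})$. Form a book in three parts.
\begin{enumerate}
\item For every vector $x$, a trader named $x$ places $\buy(p,y_p(x))$ for every lower and upper register $p$.
\item For $p=2k+2,\dots,1$, in this order, place $\sell\bigl(p,\sum_xy_p(x)\bigr)$.
\item Append $\mathcal J$.
\end{enumerate}
Each instruction in the last two parts has a trader of its own.

If trader $x$ is removed, each ask in the second part exhausts the bids at its price $p$ and leaves $y_p(x)$ units resident. So $\mathcal J$ starts from $y(x)$. Run the supposed algorithm on the book with and without its last instruction. By Theorem~\ref{thm:sim}, $\Phi$ is satisfiable if and only if the two volumes differ for some trader $x$.

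The length of the book satisfies $m^k<n=O(4^dm^k)$. Its quantities are $O(m^k\cdot20^d2^\nu)=O(20^dm^{3k-1})$, which is at most $m^{3k}\le(n-1)^3$ for small $\delta$ and large $\nu$. The running time is at most
\[
2^{(1-\eps k/(2k-1))\nu+O(\delta\nu)},
\]
which contradicts Hypothesis~\ref{hyp} for small $\delta$.
\end{proof}

\section{An unconditional lower bound}\label{sec:cell}

With one price and no $\del$ instructions, the volume is the smaller of the total bid quantity and the total ask quantity, so it is easy to maintain. A second price already makes the problem harder than amending a priority queue. We work in the cell-probe model with $\Theta(\log n)$-bit cells, where only memory accesses are counted.

\begin{theorem}\label{thm:cell}
Every deterministic data structure for the amendment problem with $\Volume$ queries needs $\Omega((\log n/\log\log n)^2)$ probes per operation in the worst case. This holds even for initially empty books without $\del$ instructions, with two prices and quantities $n^{O(1)}$.
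\end{theorem}

We reduce from weighted range counting.

\begin{fact}[Larsen~\cite{L12}]\label{fact:larsen}
Consider $r$ insertions of points of $\{0,\dots,r\}^2$ with nonnegative $\Theta(\log r)$-bit integer weights. A query $(U,V)$ asks for the total weight of the points $(u,v)$ with $u\le U$ and $v\le V$. With $\Theta(\log r)$-bit cells, worst-case insertion time $t_u$ requires query time $\Omega\bigl((\log r/\log(t_u\log r))^2\bigr)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
Let $B=r^{O(1)}$ bound the total weight. Represent a point $(u,v)$ of weight $w$ by the four instructions of $\Move(1\to2;Bu,w)$:
\[
\buy(1,Bu),\quad\buy(2,w),\quad\sell(2,w),\quad\sell(1,Bu).
\]
If it is the $i$-th point inserted, give them the timestamps $(v,i,1),\dots,(v,i,4)$. Triples are ordered lexicographically and encoded as positive integers of $O(\log r)$ bits. To answer $(U,V)$, insert $\sell(1,B(U+1))$ at timestamp $0$ and a blocking instruction $\buy(1,B(U+1))$ at timestamp $(V,r+1,1)$.

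Consider a group of four instructions with $v\le V$, and let $s$ be the quantity moved to price $2$ before it. Register $1$ holds $B(U+1)-s$. If $u\le U$, this exceeds $Bu$ by at least $B-s\ge w$, so the group moves $w$. If $u>U$, it is at most $Bu$, so the group moves nothing. Hence register $2$ holds the answer when the blocking instruction arrives.

The blocking instruction removes all asks at price $1$. In each later group, the first instruction rests as a bid, the next two leave the net quantity at price $2$ unchanged, and the last is absorbed by the bids at price $1$. So the final resident ask quantity is the answer. It equals the total quantity of all $\sell$ instructions, which we maintain separately, minus the volume.

The book has at most $n=4r+2$ instructions, and each range-counting operation uses $O(1)$ operations on it. A range query keeps its writes in private memory and discards them when it finishes. Thus $T$ probes per operation give insertion and query times $O(T)$. Fact~\ref{fact:larsen} yields $T=\Omega((\log n/\log(T\log n))^2)$, which implies the theorem.
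\end{proof}

\section{Application: an incremental checker}\label{sec:checker}

Theorem~\ref{thm:main} limits any tool that works out the consequences of an amendment for itself, as the checker of~\cite{GS22} does. A tool that only has to judge a proposed trade book can avoid this work by testing the three properties directly.

A {\bf log} consists of an order book, which may contain $\del$ instructions, and a set of transactions, each naming a bid and an ask of that book. The {\bf time} of a transaction is the later of the timestamps of its two orders. The log is {\bf correct} if, for every instruction, the transactions with that time have the same canonical form as those of the natural algorithm. An {\bf edit} inserts or removes one instruction or one transaction and must result in a log. In particular, an order can be removed only after its transactions.

\begin{theorem}\label{thm:checker}
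For an initially empty log that always has at most $n$ entries, with $O(\log n)$-bit numbers, a deterministic data structure reports after each edit whether the log is correct, in $O(\log^2n)$ worst-case time.
\end{theorem}

For an order $\omega$, let $\deleted(\omega)$ be the timestamp of the first later $\del$ with its id, or $\infty$ if there is none. Let $\filled(\omega)$ be the time of its last transaction if its transactions add up to at least its quantity, and $\infty$ otherwise. The {\bf life} of $\omega$ is the possibly empty interval
\[
\bigl[\mathsf{timestamp}(\omega),\ \min(\deleted(\omega),\filled(\omega))\bigr).
\]

\begin{lemma}\label{lem:local}
A log is correct if and only if the following hold.
\begin{enumerate}
\item[(1)] The two orders of every transaction are tradable.
\item[(2)] The transactions of each order $\omega$ add up to at most its quantity and have times less than $\deleted(\omega)$.
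\item[(3)] No tradable bid and ask have intersecting lives.
\item[(4)] If an order has a transaction at time $\tau$, then $\tau$ is not in the life of a more competitive order on the same side.
\end{enumerate}
\end{lemma}

\begin{proof}
In a correct log, $\tau$ is in the life of $\omega$ exactly when $\omega$ is resident after all instructions up to time $\tau$. Then (1) and (2) follow from \texttt{conservation}, (3) from \texttt{positive bid-ask spread}, and (4) from \texttt{price-time priority}.

Conversely, assume (1)--(4). Let $\Omega_\tau$ consist of the orders whose lives contain $\tau$, each reduced by its transactions up to time $\tau$. By (2), the reduced quantities are positive. The set $\Omega_\tau$ is initially empty and changes only at timestamps of instructions.

Consider an instruction with timestamp $\tau$, and suppose inductively that $\Omega_{\tau-1}$ is the true set of resident orders before it. After the new order is added or the deleted one is removed, the orders present are those with
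\[
\mathsf{timestamp}(\omega)\le\tau,\qquad \deleted(\omega)>\tau,\qquad \filled(\omega)\ge\tau .
\]
By (2), they include every order with a transaction at time $\tau$. A present order is missing from $\Omega_\tau$ exactly when $\filled(\omega)=\tau$, that is, when these transactions exhaust it. So the outcome formed by these transactions and $\Omega_\tau$ satisfies \texttt{conservation} by (1) and (2), \texttt{positive bid-ask spread} by (3), and \texttt{price-time priority} by (4). By Fact~\ref{fact:unique}, it agrees with the natural algorithm, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:checker}]
For each id, keep its total traded quantity and balanced search trees of its transaction times and $\del$ timestamps. An edit affects at most two ids. So we can update the lives and the number of violations of (1) and (2) in $O(\log n)$ time.

Conditions (3) and (4) reduce to the following task: maintain points and intervals that carry keys, and report whether some point lies in an interval of larger key. For (4) we use one instance for each side. The intervals are the lives, the points are the transaction times, and the keys are the competitiveness of the corresponding orders. For (3), note that two nonempty lives intersect exactly when one contains the left endpoint of the other. One instance has the lives of bids as intervals and the left endpoints of nonempty lives of asks as points, with keys $2\,\mathsf{price}+1$ and $2\,\mathsf{price}$, respectively. A second instance exchanges the sides and negates the prices. An edit changes $O(1)$ points and intervals.

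We solve the task with a segment tree over the range of timestamps. It has depth $O(\log n)$, and its nodes are created when needed. Each interval is split among $O(\log n)$ nodes, and each point is kept at its leaf, with the keys at each node held in balanced search trees. Every node also records the least key of a point in its range. There is a violation exactly when, at some node, this key is smaller than the largest interval key stored there. Each node keeps a bit that says whether this happens in its subtree. A change to a point or an interval affects $O(\log n)$ nodes, including ancestors, and each takes $O(\log n)$ time to update.
\end{proof}

\section{Conclusions}\label{sec:concl}

The three properties of~\cite{GS22} determine the trades of an exchange and allow proposed trades to be checked in polylogarithmic time per edit. Under SETH, finding even one bit of the outcome after an amendment nevertheless takes nearly linear time for books with polynomially bounded quantities. No choice of data structure can then improve on replay by a polynomial factor in the worst case.

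Our construction needs large quantities because every reading spends part of the input. It says nothing about books in which all orders have unit quantity, and the cost of amending such books is the main question we leave open. We also have not determined the exact trade-off between preprocessing and operation time for a given number of prices, or whether Theorem~\ref{thm:traders} has a nearly quadratic analogue when each trader places a single order.

\end{document}
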